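\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fk}{\mathfrak{i}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf When Can a Network of Bounded Depth Replace the Least-Squares Solver of LS-Net?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LS-Net and DeepONet both expand the solution of a parametric PDE in learned basis functions. The former obtains the coefficients from a least-squares solver, and the latter from a neural network. We prove that this difference can be decisive. For the transmission problem on an $L\times L$ checkerboard with conductivities in $[1,10]$, LS-Net with a suitable basis reaches error $e^{-L}$ for every parameter with polynomially many online operations. For large $L$, any network of depth $K$ that reaches this error, even on a fraction $\exp(-L^{1/3})$ of the parameters, has size at least $L^{-1}\exp(L^{c/4^K}/8)$, with an absolute $c>0$. Here the size bounds both the number of neurons and the logarithm of the weights. The admissible activations include sigmoid, tanh, GELU and ReLU, and the network may be given an exact basis. For uniformly well-posed, observable linear two-point problems in layered media, we determine exactly when the separation occurs. Bounded depth and size polynomial in the numbers of layers and of correct digits suffice if and only if the Lie algebra of the coefficient matrices acts on the solutions through a solvable quotient. The results are unconditional and concern representation, not training.
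\end{abstract}

\section{Introduction}

Inverse problems require solving the same Partial Differential Equation (PDE) for many values of a material parameter $p$. Many fast solvers for this task use an expansion
\begin{equation}\label{eq:sep}
u^p(x)=\sum_{i=1}^N c_i(p)\,u_i(x).
\end{equation}
In a DeepONet \cite{Lu}, a trunk Neural Network (NN) produces the functions $u_i$ and a branch NN produces the coefficients $c_i$. The LS-Net method of Baharlouei, Taylor, Uriarte and Pardo \cite{LSNet} keeps the trunk and computes the coefficients by Least-Squares (LS) minimization of the residual. Its authors argue that a DeepONet can fail through its coefficients even when its basis is adequate. They also identify the LS solve required for each new parameter as the drawback of their method. Both architectures are universal approximators, so universality cannot decide between them. The question is whether the solver does anything that a branch network of comparable cost cannot do.

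Existing upper bounds might suggest that it does not. Networks whose depth grows with the accuracy can emulate reduced basis and spectral solvers at polynomial cost \cite{KPRS,MS}. At fixed depth, ReLU networks converge only algebraically even for $x^2$ \cite{Yar}, but this obstruction disappears for smooth activations such as the sigmoid used in \cite{LSNet}. With these, a fixed depth already gives optimal rates on classical smoothness classes \cite{Mha,DLM,LWWZ}.

Existing lower bounds do not isolate the coefficients. They rely on the slow decay of linear widths \cite{LMK}, which affects LS-Net equally, or on the richness of a class of operators or inputs \cite{LS,Sch}. There is also a known obstacle: depth lower bounds at inverse-polynomial accuracy run into open problems on threshold circuits \cite{VS}, and sigmoid networks simulate such circuits \cite{LRWW}. Solvability of a group or Lie algebra is known to matter for sequence models. However, the corresponding negative results assume $\mathrm{TC}^0\ne\mathrm{NC}^1$ \cite{Liu} or concern restricted state-space architectures \cite{Heo}.

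In this work, we show that a network of bounded depth can be larger than the online stage of LS-Net by a stretched-exponential factor. This happens for the many-parameter versions of all three model problems of \cite{LSNet}, including the checkerboard diffusion problem, a standard benchmark \cite{Geist}. It happens even when all solutions lie in an explicit space of dimension $L$. For well-posed, observable layered problems, we obtain a complete dichotomy in terms of a Lie algebra that can be computed from the equation.

The proof finds a hard polynomial in the Taylor expansion of the solution at one specially chosen medium. It uses the commutator idea of Barrington and of Ben-Or and Cleve \cite{Bar,BC}, and an accessibility argument from control theory (cf.\ \cite{JS}). Potential theory then transfers the hardness to most media. Counting oscillations, as in \cite{Tel}, shows that a network with accurate values also has accurate derivatives at most points, even if its weights are very large. The final algebraic estimate is proved in full, and combines ideas from circuit complexity: the irrational weights of Limaye, Srinivasan and Tavenas \cite{LST}, the dimensions of squarefree ideals and the trace estimates of \cite{KLSS}, and layerwise degree reduction in the manner of \cite{Smo}. See \cite{OAI} for recent bounds of exponential type for homogeneous circuits of depth five.

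The results have limitations. They are asymptotic, and the exponents are small. They compare the best representations of each kind and say nothing about training. They count only the work that depends on $p$: for both methods, the basis functions and their precomputed integrals are free.

Section \ref{sec:meth} describes the two models and states the dichotomy. Section \ref{sec:models} treats the model problems and states the separation for the checkerboard. Section \ref{sec:concl} concludes, and the Appendix contains the proofs.

\section{Methodology}\label{sec:meth}

Throughout, $I=[1,10]$, the parameter space is a cube $I^n$, and $\mu$ is the uniform probability measure on it. The exact solution is $\fu^p$.

\subsection{Parametric residual minimization}

Let $\mathbb U,\mathbb V$ be Hilbert spaces. Consider $\mathscr B^p\fu^p=l^p$ in $\mathbb V^*$, where
$\gamma\|u\|_{\mathbb U}\le\|\mathscr B^pu\|_{\mathbb V^*}\le\vartheta\|u\|_{\mathbb U}$ for all $p$ and $u$. Given a space $\mathbb U_N\subset\mathbb U$ of dimension $N$, LS-Net returns the minimizer $u^p$ of $\|\mathscr B^pu-l^p\|_{\mathbb V^*}$ over $\mathbb U_N$. Hence
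\begin{equation}\label{eq:quasi}
\|u^p-\fu^p\|_{\mathbb U}\le(\vartheta/\gamma)\dist(\fu^p,\mathbb U_N).
\end{equation}
Suppose that $\mathscr B^p$ and $l^p$ are linear combinations of $Q$ fixed terms, with coefficients that cost $O(1)$ operations each. The normal equations can then be assembled from precomputed Gram matrices. The \emph{online cost} of computing $u^p(x)$ at a prescribed point $x$ is $O(Q^2N^2+N^3)$ arithmetic operations.

We construct the spaces $\mathbb U_N$ directly. By universal approximation, as in \cite[Appendix]{LSNet}, their bases can be replaced by NN outputs, multiplied by a cut-off function when needed. This changes the error arbitrarily little and leaves the online cost unchanged.

\subsection{Neural network architectures}

An activation $\sigma$ is \emph{admissible} if there is $C$ such that, for every integer $M\ge2$, the following hold on $[-2^M,2^M]$:
\begin{itemize}
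\item $|\sigma|$ and the Lipschitz constant of $\sigma$ are at most $2^{CM}$;
\item $\sigma$ is within $2^{-M}$ of a piecewise polynomial with at most $M^C$ pieces, each of degree at most $M^C$.
\end{itemize}
The ReLU and its integer powers are admissible. So are the sigmoid, tanh, softplus and GELU. Indeed, each of these is within $2^{-M}$ of an affine function on either side of an interval of length $O(M)$. Each is also holomorphic, with at most linear growth, in a strip, so Taylor polynomials on $O(M)$ short intervals suffice. We fix a finite set of admissible activations.

A \emph{network of depth $K$} has $K\ge1$ layers of neurons. Each neuron applies an activation to an affine function of the inputs and of the neurons in all earlier layers. The output is an affine function of all inputs and neurons. The network has \emph{size} at most $S\ge1$ if it has at most $S$ neurons and all its weights and biases have modulus at most $2^S$.

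A \emph{surrogate} of depth $K$ and size $S$ is a measurable function $G(p,x)$ such that, for each fixed $x$, each real component of $p\mapsto G(p,x)$ is such a network. The weights may depend on $x$ in any way. This includes networks with input $(p,x)$. It also includes DeepONets with arbitrary bounded trunks: if the branch has depth $K$, size $S$ and at most $2^S$ outputs, and $|u_i|\le2^S$, then \eqref{eq:sep} is a surrogate of depth $K$ and size $3S$.

\subsection{Layered problems}

A \emph{medium} is a vector $p\in I^L$, for some $L$, identified with the function equal to $p_j$ on the $j$-th of $L$ equal layers of $(0,1)$. Let $A(q)$ be a real $d\times d$ matrix whose entries are rational in $q$, without poles in $I$. For fixed real matrices $B_0,B_1,R$ and a vector $b\in\R^d$, consider
\begin{equation}\label{eq:bvp}
v'(t)=A(p(t))\,v(t),\qquad B_0v(0)+B_1v(1)=b,\qquad \fu^p=Rv.
\end{equation}
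We write $v^p$ for the state and $\Phi^p(t)$ for the fundamental matrix with $\Phi^p(0)=\Id$. We assume:
\begin{itemize}
\item (Uniform well-posedness) The matrix $B_0+B_1\Phi^p(1)$ is invertible, with inverse bounded uniformly over all media.
\item (Observability) For each $q\in I$, if $RA(q)^i\zeta=0$ for all $0\le i<d$, then $\zeta=0$.
\end{itemize}
Observability holds for $R=\Id$, and for a scalar equation written as a first-order system. For LS-Net, we take $\mathbb U=H^1(0,1)^d$ and measure the residual of the first two equations of \eqref{eq:bvp} in $L^2(0,1)^d\times\R^d$. By Duhamel's formula, $\gamma$ and $\vartheta$ can be chosen independently of $L$.

Let $\fg$ be the real Lie algebra generated by $\{A(q):q\in I\}$. Let $\fs$ be the term at which its derived series $\fg\supset[\fg,\fg]\supset\cdots$ becomes stationary. Thus $\fs$ is an ideal, $[\fs,\fs]=\fs$, and $\fg/\fs$ is the largest solvable quotient of $\fg$. We call \eqref{eq:bvp} of \emph{solvable type} if $Ev^p(0)=0$ for every $E\in\fs$ and every medium $p$.

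\begin{theorem}\label{thm:main}
Assume uniform well-posedness and observability, and let $0<\epsilon<1/2$.
\begin{enumerate}
\item[(i)] There is a space of dimension $O(L\log(1/\epsilon))$ on which LS-Net has $H^1$-error at most $\epsilon$ for every $p\in I^L$. The online cost is polynomial in $L$ and $\log(1/\epsilon)$.
\item[(ii)] If the problem is of solvable type, there is a sigmoid surrogate of depth $K_0$ and size $C(L+\log(1/\epsilon))^C$ with $|G(p,t)-\fu^p(t)|\le\epsilon$ for all $p$ and $t$. The constants $K_0$ and $C$ do not depend on $L$ or $\epsilon$.
\item[(iii)] Otherwise, there are $c>0$ and $L_0$ with the following property. Let $L\ge L_0$ and $(\log L)^3\le m\le L$. If a surrogate of depth $K$ and size $S$ satisfies
\begin{equation}\label{eq:acc}
\mu\{p:\|G(p,\cdot)-\fu^p\|_{L^2}\le e^{-m}\}\ge\exp(-m^{1/3}),
\end{equation}
then
\begin{equation}\label{eq:lower}
S\ge m^{-1}\exp\big(\tfrac18\,m^{c/4^K}\big).
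\end{equation}
Here $c$ depends only on the problem, and $L_0$ only on the problem and the activations.
\end{enumerate}
\end{theorem}

The proof is in the Appendix.

\begin{remark}
By Chebyshev's inequality, \eqref{eq:acc} holds whenever the mean squared error is at most $e^{-2m}/2$. For fixed $K$, the bound \eqref{eq:lower} exceeds every power of $L$ already when $m$ is a suitable power of $\log L$. For $m=L$, it shows that surrogates of polynomial size need depth at least $\frac12\log\log L$ for large $L$.
\end{remark}

\section{Model Problems}\label{sec:models}

We write $E_{ij}$ for the $2\times2$ matrix units. Note that $\mathfrak{sl}_2$ annihilates no nonzero vector of $\R^2$ or $\mathbb C^2$.

\subsection{Damped harmonic oscillator}

Consider $u''+u'+p(t)u=0$ on $(0,10)$, with $u(0)=0$, $u'(0)=-50$ and piecewise constant stiffness. After rescaling time, $A(q)=10(E_{12}-qE_{21}-E_{22})$, $B_0=\Id$ and $B_1=0$. The algebra $\fg$ contains $E_{21}$ and $E_{12}-E_{22}$. Taking brackets, it contains $E_{11}-E_{22}$ and then $E_{12}$. Hence $\fg=\mathfrak{gl}_2$ and $\fs=\mathfrak{sl}_2$, so Theorem \ref{thm:main}(iii) applies.

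\subsection{One-dimensional Helmholtz equation}

For a fixed $\omega>0$, consider scattering by a layered medium:
\[
(pu')'+\omega^2u=0,\qquad (pu'+i\omega u)(0)=2i\omega,\qquad (pu'-i\omega u)(1)=0.
\]
For $v=(u,pu'/\omega)$, the matrices $A(q)=\omega(E_{12}/q-E_{21})$ generate $\mathfrak{sl}_2$. The boundary conditions have rows $(i,1)$ and $(-i,1)$. Since $\Phi=\Phi^p(1)$ is real and $\det\Phi=1$,
\[
|\det(B_0+B_1\Phi)|^2=(\Phi_{11}+\Phi_{22})^2+(\Phi_{12}-\Phi_{21})^2\ge4.
\]
As $\Phi$ is uniformly bounded, the problem is uniformly well posed. After separating real and imaginary parts, Theorem \ref{thm:main}(iii) applies at every positive frequency.

The static problem $-(pu')'=1$, $u(0)=u(1)=0$, behaves differently. For $v=(u,pu',1)$, all matrices $A(q)$ are strictly upper triangular, and the boundary determinant has modulus $\int_0^11/p\ge1/10$. Thus $\fs=0$ and part (ii) applies.

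\subsection{Two-dimensional transmission problem}

Let $\Omega=(-1,1)^2$ and $g=\cos(\pi x/2)$. We seek $\fu^p\in g+H^1_0(\Omega)$ with
\begin{equation}\label{eq:trans}
\int_\Omega p\,\nabla\fu^p\cdot\nabla v=0\qquad\forall v\in H_0^1(\Omega).
\end{equation}
The domain, the data and the range of conductivities are those of \cite{LSNet}. In place of its four circular inclusions, we let $p$ be constant on each of $L$ equal horizontal layers ($n=L$), or on each cell of an $L\times L$ checkerboard ($n=L^2$). LS-Net approximates $\fu^p-g$ in $H^1_0(\Omega)$, with $\gamma=1$ and $\vartheta=10$.

\begin{theorem}\label{thm:trans}
Consider problem \eqref{eq:trans}.
\begin{enumerate}
\item[(i)] For layers, LS-Net is exact on a space of dimension at most $L$. For the checkerboard and $0<\epsilon<1/2$, it has $H^1$-error at most $\epsilon$ for every $p$ on a space of dimension $O(L^2\log^2(L/\epsilon))$. In both cases the online cost is polynomial in $L$ and $\log(1/\epsilon)$.
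\item[(ii)] There are an absolute constant $c>0$ and a number $L_0$, depending only on the activations, such that the following holds in both geometries. If $L\ge L_0$ and $(\log L)^3\le m\le L$, then every surrogate of depth $K$ and size $S$ that satisfies \eqref{eq:acc} obeys \eqref{eq:lower}.
\end{enumerate}
\end{theorem}

In the layered case an exact basis is known explicitly, so the whole lower bound is due to the coefficients in \eqref{eq:sep}.

\section{Conclusions}\label{sec:concl}

The LS solve is the price that LS-Net pays for each new parameter. On the oscillator, Helmholtz and transmission problems above, with many parameters and at high accuracy, avoiding it by means of a branch network of bounded depth costs far more. For the layered problems of Theorem \ref{thm:main}, such a replacement has polynomial size exactly in the case of solvable type.

The exponent $c/4^K$ has not been optimized, and the least depth that permits polynomial size remains to be determined. Our proof for the checkerboard also uses the layered media contained in its parameter space. Arrays of separated inclusions would require a different argument.

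\appendix
\section{Appendix: Proofs of the approximation results}

Constants $C,c>0$ may change from line to line. They never depend on $L$, $m$, $K$, $S$ or the degree $k$ below. We first prove a general lower bound, Theorem \ref{thm:crit}, and then verify its hypothesis for the differential equations.

\subsection*{A polynomial that is hard for networks}

Let $\theta=(\sqrt5-1)/2$. We use finitely many variables $z_i$, each of type $0$ or type $1$, and the commutative algebra $\cA=\R[z]/(z_i^2)$. We declare its squarefree monomials orthonormal. A monomial with $s_0$ variables of type $0$ and $s_1$ of type $1$ has \emph{bidegree} $s=(s_0,s_1)$, \emph{degree} $|s|=s_0+s_1$, and \emph{weight} $w(s)=(s_0-\theta s_1)/2$. For $s\ne0$, the number $(s_0-\theta s_1)(s_0+s_1/\theta)=s_0^2+s_0s_1-s_1^2$ is a nonzero integer. Therefore
\begin{equation}\label{eq:dioph}
|w(s)|\ge\frac1{4|s|}.
\end{equation}

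Let $\cA_s$ be the span of the monomials of bidegree $s$. Its elements $y$ are called homogeneous, and we put $w(y)=w(s)$. Give each monomial of bidegree $s$ the mass $\rho_s=e^{w(s)}/Z$, where $Z$ makes the total mass one. This is a product measure over the variables. For a subspace $V=\bigoplus_sV_s$ with $V_s\subset\cA_s$, set $\vol V=\sum_s\rho_s\dim V_s$. Multiplication by a homogeneous $y$ does not increase dimensions and multiplies masses by $e^{w(y)}$, so
\begin{equation}\label{eq:ideal}
\vol(y\cA)\le e^{w(y)}.
\end{equation}

We identify $y$ with the operator of multiplication by $y$. For homogeneous $y$, the operator $yy^*$ preserves each $\cA_s$. We call the square roots of its eigenvalues on $\cA_s$ \emph{singular values} of $y$, and give each the mass $\rho_s$. Then $\vol(y\cA)$ is the total mass of the nonzero singular values.

Let $f_0$ be a variable of type $0$ and $f_1$ a variable of type $1$. Define
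\begin{equation}\label{eq:f}
f_{j+1}=\frac14\sum_{l=1}^{16}f_j^{(l)}f_{j-1}^{(l)},
\end{equation}
where the $32$ factors are copies of $f_j$ and $f_{j-1}$ in disjoint sets of variables. Then $f_j$ is homogeneous and has at most $32^j$ variables. Its degrees $k_j=1,1,2,3,5,\dots$ are the Fibonacci numbers. Its weight is $(-\theta)^j/2$, because $\theta^2=1-\theta$. In particular, $|w(f_j)|\le1/2$.

\begin{proposition}\label{prop:hard}
The singular values of $f_j$ that are at least $3^{-k_j}$ have total mass at least $1/16$.
\end{proposition}

\begin{proof}
For an operator $X$ on $\cA$, let $\tau(X)$ be the mean of its diagonal entries with respect to the masses. Put $a(y)=\tau(yy^*)$ and $\kappa(y)=\tau((yy^*)^2)/a(y)^2$. For homogeneous $y$, comparing matrix entries gives $\tau(y^*y)=e^{-w(y)}a(y)$.

We claim that $a(f_j)\ge3^{-k_j}$ and $\kappa(f_j)\le4$. For a variable $z$, the operator $zz^*$ is the projection onto the monomials that contain $z$. Thus $a(z)=1/(1+e^{-w(z)})\ge1/3$ and $\kappa(z)=1/a(z)\le3$.

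Disjoint sets of variables give different tensor factors of $\cA$, over which $\tau$ is multiplicative. So the products $y_l=f_j^{(l)}f_{j-1}^{(l)}$ have $a(y_l)=a:=a(f_j)a(f_{j-1})$ and $\kappa(y_l)\le16$. A word in $y_l,y_l^*$ has zero diagonal unless both occur equally often. Hence $a(\sum_ly_l)=16a$. Moreover, $\tau(y_iy_l^*y_ry_t^*)$ vanishes unless $(i,r)=(l,t)$ or $(i,r)=(t,l)$. It follows that $a(f_{j+1})=a$ and
\[
\kappa(f_{j+1})=\frac{16\,\kappa(y_1)+240\,(1+e^{-w(y_1)})}{256}\le4.
\]
This proves the claim. By the Paley--Zygmund inequality, the eigenvalues of $f_jf_j^*$ that are at least $a(f_j)/2$ have mass at least $1/(4\kappa(f_j))\ge1/16$. Finally, $(3^{-k_j}/2)^{1/2}\ge3^{-k_j}$.
\end{proof}

Fix $f=f_j$, of degree $k$, and a vector $\xi_i\in\R^n$ for each of its variables. For a function $G$ that is analytic near $p$, Taylor's formula defines $G(p+\sum_iz_i\xi_i)\in\cA$. We complexify $\cA$ when $p$ is complex. Let $J_pG$ be the component of this element in the bidegree of $f$. Its coefficients are derivatives $\nabla^kG(p)[\xi_{i_1},\dots,\xi_{i_k}]$.

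\begin{proposition}\label{prop:net}
Let $G$ be the output of a network of depth $K$ with at most $S$ neurons, in which each neuron has an arbitrary polynomial activation. Then, for every real $p$,
\[
\vol\big((J_pG)\cA\big)\le9Sk^2\exp\big(-\tfrac18k^{3/4^K}\big).
\]
\end{proposition}

\begin{proof}
Put $\lambda=\lfloor k^{3/4^K}/8\rfloor$. If $\lambda=0$, the right-hand side exceeds one, so assume $\lambda\ge1$. Define $d_0=1$ and $d_t=8\lambda d_{t-1}^4$. Then $d_K=(8\lambda)^{(4^K-1)/3}<k$.

Evaluate the network at $p+\sum_iz_i\xi_i$. We build an ideal $\mathcal J$, generated by homogeneous elements $y$ with $|w(y)|\ge\lambda$, such that each neuron of layer $t$ is congruent modulo $\mathcal J$ to an element of degree at most $d_t$. The inputs have degree at most $d_0$.

Consider a neuron of layer $t$ and write $\delta=d_{t-1}$. By induction, its argument is congruent to a constant plus $\sum_{1\le|s|\le\delta}y_s$, with $y_s\in\cA_s$. The sum has at most $2\delta^2$ terms. Add the powers $y_s^{4\delta\lambda}$ to $\mathcal J$. Their weights have modulus at least $\lambda$, by \eqref{eq:dioph}. The neuron is now congruent to a polynomial in the $y_s$ with all exponents below $4\delta\lambda$. This has degree at most $2\delta^2\cdot\delta\cdot4\delta\lambda=d_t$, as required.

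In the end, $\mathcal J$ has at most $2Sk^2$ generators $y_l$, and the output is congruent to an element of degree less than $k$. Since the generators are homogeneous, $J_pG=\sum_ly_lh_l$ with homogeneous $h_l$. In each nonzero term, $w(y_l)+w(h_l)=w(f)\le1/2$, so one of the two factors has weight at most $1/2-\lambda$. By \eqref{eq:ideal},
\[
\vol\big((J_pG)\cA\big)\le\sum_l\vol(y_lh_l\cA)\le2Sk^2e^{1/2-\lambda}.
\]
The claim follows because $2e^{3/2}<9$.
\end{proof}

\subsection*{From one parameter to most parameters}

Fix a constant $C_0$, on which later constants may depend, and let $L\ge2$. Let $k=k_j$ be such that $f=f_j$ has at most $L$ variables. We call $F:I^n\to\R$ \emph{$k$-hard} if $n\le L^{C_0}$ and:
\begin{itemize}
\item $F$ extends holomorphically to $\{p\in\mathbb C^n:\dist(p_i,I)<1/C_0\text{ for all }i\}$, where $|F|\le L^{C_0}$;
\item there are an interior point $p^\circ$ of $I^n$ and real vectors $\xi_i$, with entries bounded by $L^{C_0}$, such that $J_{p^\circ}F=\beta f$ with $|\beta|\ge L^{-C_0}$.
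\end{itemize}
There are at most $L^k$ monomials of degree $k$, each of operator norm at most one. Let $|\nabla^kG|$ denote the Euclidean norm of the tensor of $k$-th derivatives. For these vectors $\xi_i$,
\begin{equation}\label{eq:cauchy}
\|J_pG\|\le L^{Ck}|\nabla^kG(p)|\qquad\text{and}\qquad\|J_pG\|\le L^{Ck}\sup|G|.
\end{equation}
The second bound is Cauchy's estimate, with the supremum taken over a polydisc of fixed radius about $p$.

\begin{proposition}\label{prop:spread}
Let $F$ be $k$-hard and $0<\eta<1$. For all $p$ outside a set of measure at most $\eta$, the singular values of $J_pF$ that are at least $\exp(-Ck\log L\,\log(L/\eta))$ have total mass at least $1/32$.
\end{proposition}

\begin{proof}
Consider the block of $f$ with values in $\cA_s$, and its left and right singular subspaces for the singular values that are at least $3^{-k}$. Compress the corresponding block of $J_pF$ to these fixed subspaces. This gives a square matrix $M_s(p)$, holomorphic in $p$. By \eqref{eq:cauchy}, $\|M_s(p)\|\le B:=L^{Ck}$ whenever all coordinates of $p$ are within $1/(2C_0)$ of $I$. On that set,
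\[
\psi(p)=\sum_s\rho_s\log|\det(M_s(p)/B)|
\]
is plurisubharmonic and nonpositive, and $-\psi(p^\circ)\le Y:=Ck\log L$.

Fix $q\in\partial(I^n)$. The function $\phi(t)=-\psi(p^\circ+t(q-p^\circ))$ is nonnegative and superharmonic on the fixed domain $\mathcal D=\{t\in\mathbb C:\dist(t,[0,1])<1/(18C_0)\}$. By the Riesz decomposition \cite{Ran}, $\phi=H+\int\Gamma(\cdot,\zeta)\,d\nu(\zeta)$, where $H\ge0$ is harmonic, $\nu\ge0$, and $\Gamma$ is the Green function of $\mathcal D$. For $t\in[0,1]$, Harnack's inequality gives $H(t)\le CH(0)$. We also have
\[
\Gamma(t,\zeta)\le C\,\Gamma(0,\zeta)\big(1+\log^+|t-\zeta|^{-1}\big).
\]
For $\zeta$ outside a compact neighborhood of $[0,1]$ in $\mathcal D$, this is Harnack's inequality again. Inside that neighborhood it follows from $\Gamma(0,\zeta)\ge c$. Hence
\[
\phi(t)\le C_1Y\Big(1+\int\log^+|t-\zeta|^{-1}\,d\nu'(\zeta)\Big),
\]
where $d\nu'=\Gamma(0,\cdot)\,d\nu/Y$ has mass at most one. Since $\int_0^1|t-\zeta|^{-1/2}dt\le C$, Jensen's inequality gives $\int_0^1\exp(\phi/(2C_1Y))\,dt\le C$.

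A uniformly distributed point of $I^n$ has the form $p^\circ+t(q-p^\circ)$, where $t$ is independent of $q$ and has density $nt^{n-1}\le n$. Therefore $\int\exp(-\psi/(2C_1Y))\,d\mu\le Cn$. By Markov's inequality, $-\psi(p)\le Y':=CY\log(L/\eta)$ outside a set of measure $\eta$.

The number $-\psi(p)$ is the mass-weighted sum of the nonnegative numbers $\log(B/\varsigma)$ over the singular values $\varsigma$ of the matrices $M_s(p)$. So those below $e^{-32Y'}$ have mass at most $1/32$. By Proposition \ref{prop:hard}, the others have mass at least $1/32$. Compression does not increase singular values, which proves the claim.
\end{proof}

\subsection*{From values to derivatives}

\begin{proposition}\label{prop:deriv}
Let $P_\iota$ be finitely many polynomials on $\R^n$, of degree at most $D\ge1$ in each variable. Let $p\mapsto\iota(p)$ be a Borel map on $I^n$. Suppose that every axis-parallel segment splits into at most $D$ intervals, possibly single points, on which $\iota$ is constant. Put $g_r(p)=(\nabla^rP_{\iota(p)})(p)$. Then, for all $\epsilon,\eta>0$,
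\[
\mu\big\{|g_0|\le\epsilon,\ |g_k|>\epsilon\,(n^2kD^3/\eta)^k\big\}\le\eta.
\]
\end{proposition}

\begin{proof}
Consider one of the intervals on a segment in direction $i$. There, $g_r$ is a polynomial curve of degree at most $D$, so it lies in a subspace of dimension at most $D+1$. In an orthonormal basis of that subspace, each coordinate has at most $D$ intervals of monotonicity. Summing over these, over the coordinates and over the intervals of the segment gives, for $t>0$,
\[
\int_{\{|g_r|\le t\}}|\partial_ig_r|\,dp_i\le2t\,D^2(D+1)\le4D^3t.
\]
Here $\partial_ig_r$ always refers to the polynomial selected by $\iota$. By the theorems of Markov and Fubini, $\mu\{|g_r|\le t,\ |\partial_ig_r|>Mt\}\le D^3/M$ for every $M>0$. Take $M=nkD^3/\eta$ and $t=\epsilon(nM)^r$. Since $|g_{r+1}|^2=\sum_i|\partial_ig_r|^2$, a union bound over $i\le n$ and $r<k$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:crit}
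There is $m_0$, depending only on $C_0$ and the activations, with the following property. Let $F$ be $k$-hard, let $m\ge\max\{m_0,(\log L)^3,k^4\}$, and put $\eta=\exp(-m^{1/3})$. If a network $G$ of depth $K$ and size $S$ satisfies $|G-F|\le e^{-m/2}$ on a set of measure at least $\eta/2$, then
\[
S\ge m^{-1}\exp\big(\tfrac18k^{3/4^K}\big).
\]
\end{theorem}

\begin{proof}
The conclusion is immediate if $S>e^k$. It is also immediate if $K>\log m$, since the right-hand side is then less than one. Assume that neither holds.

By induction on the layers, all arguments of neurons are bounded by $2^{C^K(S+n)}$ on $I^n$. Small errors in the activations are amplified by at most a factor of the same form. We may therefore replace each activation by its piecewise polynomial approximant, with $M=\lceil C^K(S+n+m)\rceil$, and change the output by at most $e^{-m}$. Note that $\log M\le Cm^{1/3}$.

Let $\iota(p)$ record which piece each neuron of the new network uses. Let $G_\iota$ be the network with those polynomials as activations. All its neurons have degree at most $M^{CK}$ in $p$. Consider an interval of an axis-parallel line on which the pieces used in the layers before layer $t$ are fixed. Each argument in layer $t$ is constant there or meets each breakpoint at most $M^{CK}$ times. So layer $t$ multiplies the number of intervals by at most $SM^{CK}$, after enlarging $C$, and the final number is at most $M^{CK^2}$.

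Next, truncate the tensor Chebyshev series of $F$ at degree $r$ in each variable. On a fixed, sufficiently thin polyellipse around $I^n$, the error is at most $L^{C_0}C^ne^{-cr}$. Taking $r=\lceil C(n+m)\rceil$ gives a polynomial $\widetilde F$ with $|F-\widetilde F|\le e^{-m}$ there.

Apply Proposition \ref{prop:deriv} to $P_\iota=G_\iota-\widetilde F$, with $\epsilon=3e^{-m/2}$ and $\log D\le CK^2\log M\le Cm^{1/2}$. Apply Proposition \ref{prop:spread} to $F$. Take both exceptional sets of measure at most $\eta/8$. Then some $p$ with $|G(p)-F(p)|\le e^{-m/2}$ lies in neither. Recall that $k\le m^{1/4}$ and $\log L\le m^{1/3}$. At this $p$, with $\iota=\iota(p)$, \eqref{eq:cauchy} gives
\[
\|J_pG_\iota-J_pF\|\le\|J_pP_\iota\|+\|J_p(\widetilde F-F)\|\le\exp(-m/2+Cm^{3/4}).
\]
On the other hand, the singular values of $J_pF$ that are at least $\exp(-Cm^{11/12})$ have mass at least $1/32$. For large $m$, the perturbation is smaller than these singular values. Comparing ranks block by block gives $\vol((J_pG_\iota)\cA)\ge1/32$. Proposition \ref{prop:net} now yields $288\,Sk^2\ge\exp(k^{3/4^K}/8)$, and $288k^2\le m$ for large $m$.
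\end{proof}

\subsection*{The hard polynomial in a layered medium}

Assume that \eqref{eq:bvp} is not of solvable type, so that $\fs\ne0$. Let $h$ be the thickness of a layer and $T(q)=e^{hA(q)}$. For a sequence $q_1,q_2,\dots$ in $I$, put
\[
\Phi_j=T(q_j)\cdots T(q_1),\qquad X_j=\Phi_j^{-1}T'(q_j)\Phi_{j-1}.
\]
If $\delta_j\in\cA$ and $\delta_j^2=0$, then $T(q_j+\delta_j)=\Phi_j(\Id+\delta_jX_j)\Phi_{j-1}^{-1}$. Consequently,
\begin{equation}\label{eq:tele}
\Phi_j(q+\delta)=\Phi_j(q)\,(\Id+\delta_jX_j)\cdots(\Id+\delta_1X_1).
\end{equation}
We also have the shift identity
\begin{equation}\label{eq:shift}
X_{i+j}(q_1,q_2,\dots)=\Phi_i^{-1}\,X_j(q_{i+1},q_{i+2},\dots)\,\Phi_i.
\end{equation}

Let $\fk$ be the ideal of $\fg$ generated by the derivatives $A'(q)$, $q\in I$. All $A(q)$ are equal modulo $\fk$, so $\fg/\fk$ is abelian and $\fs\subset\fk$. Conjugation by $T(q)$ preserves $\fk$, and
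\begin{equation}\label{eq:X1}
X_1(q)=\int_0^he^{-t\ad A(q)}A'(q)\,dt.
\end{equation}
Thus every $X_j$ belongs to $\fk$.

\begin{proposition}\label{prop:control}
Let $r=\dim\fk$. There is an interior point $q^\circ$ of $I^r$ such that, for all small $h$, each $E\in\fk$ can be written as $\sum_{j\le r}a_jX_j(q^\circ)$ with $|a_j|\le h^{-C}|E|$.
\end{proposition}

\begin{proof}
First fix a small $h>0$. Let $r'$ be the largest integer such that $X_1,\dots,X_{r'}$ are independent for some sequence. By analyticity, they are then independent on an open dense set. Let $j>r'$. By \eqref{eq:shift}, for generic $(q_1,\dots,q_j)$ any $r'$ consecutive matrices $X_i$ are independent, while any $r'+1$ consecutive ones are dependent. Hence $X_1\wedge\dots\wedge X_{r'}\wedge X_j=0$ generically, and by continuity always.

Fix interior values $q_1,\dots,q_{r'}$ for which $X_1,\dots,X_{r'}$ are independent, and let $V$ be their span. Let $W$ be the span of all $X_j$, over all $j$ and all sequences. By the preceding paragraph and \eqref{eq:shift}, $\Phi_{r'}^{-1}W\Phi_{r'}\subset V$.

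Again by \eqref{eq:shift}, $W$ is invariant under each $e^{-h\ad A(q)}$. Since $h$ is small, the logarithmic series shows that it is invariant under $\ad A(q)$, and so under $\ad\fg$. The operator applied to $A'(q)$ in \eqref{eq:X1} is invertible and preserves $W$, so $A'(q)\in W$. Therefore $W=\fk$ and $r'=r$.

Take $q^\circ=(q_1,\dots,q_r)$. The determinant of $X_1(q^\circ),\dots,X_r(q^\circ)$ in a basis of $\fk$ is an entire function of $h$, and we have shown that it is not identically zero. Its modulus is thus at least $h^C$ for all small $h$. Cramer's rule concludes the proof.
\end{proof}

\begin{proposition}\label{prop:embed}
There are $C_0$ and $c>0$ such that the following holds for all large $L$ and all $k=k_j\le L^c$. For some component $i$ and some set $\mathcal T\subset(0,1)$ of measure at least $L^{-C_0}$, the function $p\mapsto\fu^p_i(t)$ is $k$-hard for every $t\in\mathcal T$.
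\end{proposition}

\begin{proof}
By Gr\"onwall's inequality, $\Phi^p(t)$ and its inverse are uniformly bounded, and $\Phi^p(t)$ is Lipschitz in $A(p(\cdot))\in L^1(0,1)$. Together with uniform well-posedness, this gives a bounded holomorphic extension of $p\mapsto v^p(t)$ to a neighborhood of $I^L$ whose width does not depend on $L$. It remains to find $p^\circ$ and the vectors $\xi_i$.

\emph{Step 1: a word for $f_j$.} We claim that for each $E\in\fs$ there is a product of at most $C^j$ factors $\Id+z_iE'$, with $E'\in\fs$ and $|E'|\le C^j\max\{1,|E|\}$, that equals
\begin{equation}\label{eq:word}
\Id+f_jE+(\text{terms of degree}>k_j).
\end{equation}
This is clear for $j=0,1$. Since $\fs=[\fs,\fs]$ has a basis of brackets, we can write $E/4=\sum_{e\le\dim\fs}[Y_e,Z_e]$ with $|Y_e|\le C|E|$ and $|Z_e|\le C$. By induction, choose words
\[
U=\Id+f_j^{(l)}Y_e+\cdots,\qquad V=\Id+f_{j-1}^{(l)}Z_e+\cdots,
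\]
where dots denote terms of higher degree. Their inverses are words of the same length, because $(\Id+z_iE')^{-1}=\Id-z_iE'$. Moreover,
\[
UVU^{-1}V^{-1}=\Id+[U-\Id,V-\Id]\,U^{-1}V^{-1}=\Id+f_j^{(l)}f_{j-1}^{(l)}[Y_e,Z_e]+\cdots.
\]
Multiplying over all $l\le16$ and all $e$ gives \eqref{eq:word} for $j+1$. As $k_j$ grows geometrically, the length of the word, the norms of its matrices (for fixed $E$) and the number of variables are at most $Ck^C$.

\emph{Step 2: the medium.} Choose a medium $p^*$ and $E\in\fs$ with $Ev^{p^*}(0)\ne0$. Fix a small $a>0$. For large $L$, choose an interior point $p^\circ$ of $I^L$ that repeats the block $q^\circ$ on layers $2,\dots,\lfloor aL\rfloor$ and is close to $p^*$ in $L^1$ elsewhere. If $a$ and this distance are small enough, then $|Ev^{p^\circ}(0)|\ge c_1>0$, uniformly in $L$.

There are order $L$ complete blocks. If the exponent $c$ is small, we can assign a block to each factor $\Id+z_iE'$ of the word, in the order required by \eqref{eq:tele}. By Proposition \ref{prop:control} and \eqref{eq:shift}, $E'=\sum_la_lX_l(p^\circ)$, where $l$ runs over that block and $|a_l|\le L^C$. Put $\delta_l=a_lz_i$ there. Since $z_i^2=0$, the block contributes exactly $\Id+z_iE'$ to \eqref{eq:tele}. Put $\delta_l=0$ on all other layers. Then $\delta=\sum_iz_i\xi_i$, and the entries of the $\xi_i$ are at most $L^C$. On the first layer the fundamental matrix is unchanged. On the last layer it is multiplied on the right by \eqref{eq:word}.

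\emph{Step 3: the response.} By the boundary condition, the perturbed initial state is $v^{p^\circ}(0)+f\zeta+\cdots$ for a bounded vector $\zeta\in\R^d$. The part of degree $k$ of the perturbed state is therefore
\[
f\,\Phi^{p^\circ}(t)\,\zeta\quad\text{on the first layer},\qquad
f\,\Phi^{p^\circ}(t)\big(\zeta+Ev^{p^\circ}(0)\big)\quad\text{on the last}.
\]
One of the vectors $\zeta$ and $\zeta+Ev^{p^\circ}(0)$ has norm at least $c_1/2$. On the corresponding layer $(t_0,t_0+h)$, with $h=1/L$, we obtain $J_{p^\circ}\fu^p(t)=\beta(t)f$. Here $\beta(t)=Re^{(t-t_0)A(q)}\zeta'$, with $q\in I$ and $|\zeta'|$ bounded above and below.

By observability and compactness of $I$, one of the first $d$ Taylor coefficients of $\beta$ at $t_0$ is bounded below. The Taylor polynomial of degree $d-1$ thus has $L^2$-norm at least $ch^{d-1/2}$ on the layer, while the remainder has norm $O(h^{d+1/2})$. Since $\beta$ is bounded, one of its components has modulus at least $h^C$ on a set $\mathcal T$ of measure at least $h^C$.
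\end{proof}

\subsection*{Proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) On each layer, $(v^p)'$ is within $C^{r+1}/r!$ of its Taylor polynomial of degree $r$. After integration, $v^p$ is within a bound of the same form, in $H^1$, of the continuous piecewise polynomials of degree $r+1$. Take $r=O(\log(1/\epsilon))$ and use \eqref{eq:quasi}. The operator has $Q=O(L)$ terms, whose coefficients are the entries of the matrices $A(p_j)$.

(ii) The space $W=\{v:\fs v=0\}$ is invariant under $\fg$, because $\fs$ is an ideal. It therefore contains $v^p(t)$ for all $p$ and $t$. The action on $W$ factors through the solvable algebra $\fg/\fs$. By Lie's theorem, all $A(q)$ are upper triangular in one basis of the complexification of $W$. In this basis, the recursion $y^j=T(p_j)y^{j-1}$ has the solution
\[
y^j_i=e^{\chi_{ij}}\Big(y^0_i+\sum_{r\le j}e^{-\chi_{ir}}\sum_{l>i}T_{il}(p_r)\,y^{r-1}_l\Big),\qquad
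\chi_{ij}=h\sum_{r\le j}A_{ii}(p_r).
\]
Proceeding from the last component to the first computes $\Phi^p|_W$ at all interfaces in a bounded number of parallel stages. One more factor, for part of a layer, gives $\Phi^p(t)|_W$. The matrix $H=(B_0+B_1\Phi^p(1))|_W$ is uniformly injective. The coordinates of $v^p(0)$ are $(H^*H)^{-1}H^*b$, and Cramer's rule computes them with one reciprocal of a number in a fixed compact subinterval of $(0,\infty)$.

Separate real and imaginary parts, and express products by squares. Then $\fu^p(t)$ is computed in a bounded number of stages. Each stage applies $O(L)$ univariate functions to affine combinations of earlier values. These functions are entries of $A$ or $T$, squares, $\exp$, $\cos$, $\sin$ and the reciprocal. Each is uniformly bounded and holomorphic on a fixed neighborhood of a fixed interval that contains its argument. Errors grow by at most a factor $CL$ per stage. It therefore suffices to approximate each function within $\delta=\epsilon/(CL)^C$ by one sigmoid layer.

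Each function is within $\delta/2$ of a polynomial of degree $r=O(\log(1/\delta))$ with coefficients at most $C^r$. Following \cite{Mha}, consider the $i$-th forward difference quotient of $a\mapsto\sigma(\log2+ax)$ at $a=0$, with step $\delta'$. For $i\le r$ and bounded $x$, it differs from $\sigma^{(i)}(\log2)\,x^i$ by at most $\delta'(Cr)^{Cr}$. Now $\sigma^{(i)}(x)=P_i(e^x)/(1+e^x)^{i+1}$, where $P_i$ has integer coefficients, $P_i(0)=0$ and $P_i'(0)=1$. Thus $P_i(2)\equiv2\pmod4$, and $|\sigma^{(i)}(\log2)|\ge3^{-i-1}$. With $\delta'=\delta(Cr)^{-Cr}$ for a larger $C$, we need $r+1$ neurons and weights at most $\exp(Cr^2\log r)$. This gives the stated size.

(iii) Let $c\le1/4$ be as in Proposition \ref{prop:embed}, and choose a Fibonacci number $k\in[m^c/2,m^c]$. Let $\mathcal G$ be the set in \eqref{eq:acc}. By Fubini's theorem, some $t\in\mathcal T$ satisfies
\[
\int_{\mathcal G}|G_i(p,t)-\fu_i^p(t)|^2\,d\mu(p)\le L^{C_0}e^{-2m}\mu(\mathcal G).
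\]
For large $L$, Chebyshev's inequality shows that the error at $t$ is at most $e^{-m/2}$ on at least half of $\mathcal G$. Theorem \ref{thm:crit} applies to the network $G_i(\cdot,t)$. Since $k^3\ge m^c$ for large $m$, we obtain \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trans}]
For a layered medium, $\fu^p=\cos(\pi x/2)\,U(y)$, where $(pU')'=(\pi/2)^2pU$ and $U(\pm1)=1$.

(i) On each layer, $U$ is a combination of $e^{\pm\pi y/2}$. It is thus an affine function of its $L-1$ values at the interfaces, through a formula that does not involve $p$. Hence all $\fu^p-g$ lie in one space of dimension at most $L$.

For the checkerboard we use geometric grading, as in the $hp$ method \cite{GB}. The global De Giorgi--Nash estimate \cite[Theorem 8.29]{GT} gives $\|\fu^p\|_{C^\alpha(\overline\Omega)}\le C$. The constants $\alpha\in(0,1)$ and $C$ are absolute, since only the ellipticity bounds, the square and $g$ enter.

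Take a point of an interior edge, at distance $\varrho$ from the nearest endpoint. Use coordinates in which the edge lies on $y=0$, and let $p_\pm$ be the adjacent conductivities. Testing \eqref{eq:trans} with functions that are even in $y$ shows that
\[
\frac{p_+\,\fu^p(x,|y|)+p_-\,\fu^p(x,-|y|)}{p_++p_-}
\]
is harmonic in the disc of radius $\varrho$ about the point. It equals $\fu^p$ on the edge and has oscillation at most $C\varrho^\alpha$. So the tangential derivative of the trace extends holomorphically to a disc of radius $\varrho/2$, with bound $C\varrho^{\alpha-1}$.

Fix $q\in(1,2]$ with $q(1-\alpha)<1$. Divide each edge into two end intervals of length $2^{-r}/L$ and $O(r)$ further intervals, each no longer than a quarter of its distance to the endpoints. Approximate the derivative by zero on the end intervals, and by Taylor polynomials of degree $r$ on the others. The $L^q$-error is at most $Ce^{-cr}$. Integrate, and add a linear function to match both endpoint values. On $\partial\Omega$, keep the data $g$.

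We obtain a continuous function on the grid lines that approximates the trace within $CL^Ce^{-cr}$ in $W^{1,q}$ on the boundary of each cell. Since $W^{1,q}\subset H^{1/2}$ there, its cellwise harmonic extension is within $CL^Ce^{-cr}$ of $\fu^p$ in $H^1(\Omega)$. These extensions lie in a fixed affine subspace of $g+H^1_0(\Omega)$ of dimension $O(L^2r^2)$. Take $r=O(\log(L/\epsilon))$ and use \eqref{eq:quasi}. In both geometries $Q=n$.

(ii) With $y=2t-1$ and $v=(U,\,2pU'/\pi)$, the layered problem has the form \eqref{eq:bvp} with $A(q)=\pi(E_{12}/q+qE_{21})$ and $R=(1,0)$. It is observable. Its boundary determinant is $\Phi^p_{12}(1)\ge\pi/10$, because $A$ has nonnegative entries, so it is uniformly well posed. Also $\fg=\fs=\mathfrak{sl}_2$ and $v^p(0)\ne0$.

By Proposition \ref{prop:embed}, in the layered geometry $p\mapsto\fu^p(x,y)$ is $k$-hard whenever $|x|\le1/2$ and $(y+1)/2\in\mathcal T$. These points form a set of measure at least $L^{-C}$.

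For the checkerboard, regard $p^\circ$ and the $\xi_i$ as vectors that are constant along each row. Then $p^\circ$ is interior to $I^{L^2}$, and $J_{p^\circ}\fu^p(x,y)$ is unchanged. By the Lax--Milgram lemma, $p\mapsto\fu^p\in H^1(\Omega)$ is holomorphic and uniformly bounded when all coordinates of $p$ are within $1/2$ of $I$. Discard the points within $L^{-C'}$ of the grid lines. For large $C'$, this removes at most half of the set. Since $\fu^p$ is harmonic in each cell, the mean value property shows that at the remaining points $p\mapsto\fu^p(x,y)$ is holomorphic and bounded by a power of $L$. It is therefore $k$-hard, with a larger absolute $C_0$.

In both geometries we conclude exactly as in the proof of Theorem \ref{thm:main}(iii).
\end{proof}

\end{document}
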